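# Region-Restricted Sensor Placement for Correlated Regions: A Logarithmic Approximation Guarantee and Matching Hardness

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study sensor placement for Gaussian-process field estimation when the candidate region differs from the estimation region. For the conditional-entropy cost, the guarantee of Nishida *et al.* decays at least inversely with the signal-to-noise ratio. Suppose that the field in the estimation region explains at least a fraction $\tau/(1+\tau)>0$ of the variance of every linear combination of the candidate values. Suppose also that the unexplained variance at each candidate is at most $\rho\ge2$ times the noise variance, and put $Q=\ln(1+\tau\rho)/\ln(1+\tau)$. We prove that a parameter-free, gradient-based greedy method attains at least $1/(8Q)$ of the optimal entropy reduction. Over general covariances satisfying these assumptions, no polynomial-time method guarantees more than $2/Q$ unless P = NP. For fixed $\tau$ and $\rho\to\infty$, both bounds sharpen to $(1+o(1))\ln(1+\tau)/\ln\rho$, whereas the standard greedy method has worst-case ratio $\Theta(\rho^{-1/2})$. For the mean squared error, we obtain a noise-independent guarantee when a relative condition number is bounded.**

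***Index Terms*—Sensor placement, Gaussian process, greedy algorithms, canonical correlation, hardness of approximation.**

## I. Introduction

A physical field must often be estimated in a place where sensors cannot be installed. Microphones mounted on a wall, for example, may have to recover the sound field around a listener. Nishida *et al.* [1] formulated this task for Gaussian processes (GPs). They proposed costs based on the mean squared error (MSE) and on conditional entropy, and bounded the suboptimality of greedy selection for both.

Separating the two regions changes the selection problem. Each sensor also picks up a component that the target field does not explain. Several sensors may cancel this component together even though each is nearly useless alone. The guarantees in [1] accordingly deteriorate as the noise decreases. In this paper, we determine how much of this deterioration is unavoidable when the two regions are correlated.

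### A. Prior Work

Greedy selection attains a fraction $1-1/e$ of the optimum of a monotone submodular function [2]. Approximate supermodularity [3], which is used in [1], and the submodularity ratio [4] extend this result to other functions.

For the MSE, the submodularity ratio is at least $1/(1+\sigma)$, where $\sigma$ is the largest signal-to-noise ratio (SNR) of a sensor; see [4], [5], and [6, Sec. 4.2]. Mussmann [7] showed that the remaining MSE of the greedy solution can exceed the optimum by a factor linear in $\sigma$, and by no more. Noise-independent bounds are known when the candidate covariance is well conditioned [4] or the precision matrix is diagonally dominant with a margin [6].

The entropy cost also appears in transductive active learning, where the main convergence theorem of [8] assumes submodularity. The closest result to ours is due to Jagalur-Mohan and Marzouk [9]. They bound the submodularity ratio below by $\ln\zeta_{\min}/\ln\zeta_{\max}$, where $\zeta$ ranges over the generalized eigenvalues of the covariance of the *noisy measurements* relative to their covariance given the target. However, $\zeta_{\min}-1$ is at most the smallest eigenvalue of the candidate covariance divided by the noise variance. This bound therefore degenerates for a finely discretized smooth field. Our correlation assumption concerns the noiseless field, and it follows from $\zeta_{\min}\ge1+\tau$.

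Several of our tools have earlier counterparts. Selection by the largest gradient component is the principle of orthogonal matching pursuit [4], [10]. Summing log-variances along a sequence is standard in GP optimization [11], and log-determinants are compared with effective dimensions in [12]. Forward–backward selection is analyzed in [13]. Label Cover was used for hardness of volume maximization in [14], and its large-girth version was studied in [15].

### B. Our Contributions

The first three results concern the entropy cost under the assumptions in the abstract, stated formally in (6).

- We improve the guarantee in [1, Theorem 3] for the standard greedy method and determine its worst-case ratio up to an absolute constant.
- We show that a gradient-based greedy method has a ratio that decays only logarithmically with the SNR for fixed $\tau>0$. This is our main result.
- Assuming P ≠ NP, we prove that this ratio is optimal over general covariances up to an absolute constant. For fixed $\tau$, its leading constant at high SNR is also optimal.
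- For the MSE, we give a forward–backward method whose guarantee depends only on the relative condition number in (7). This removes the noise dependence of [1, Theorem 2] at the price of a factor of at most three in the exponent.

Section II states the problem, and Section III presents the algorithms. Section IV gives the hardness results, and Section V treats sound fields. The proofs are in the appendices.

### C. Notations

We write $X_{\mathcal S}$ for the principal submatrix of a square matrix $X$ indexed by $\mathcal S$, and $X\succeq Y$ for the semidefinite order. For $X\succeq0$, we put
$$\Phi_X(\mathcal S)=\ln\det(I+X_{\mathcal S}),\qquad d_{\rm eff}(X)=\operatorname{tr}\big(X(I+X)^{-1}\big).$$

## II. Problem Statement

### A. Field Estimation and Cost Functions

Let $u$ be a real or circular complex GP. Let $\mathcal C=\{1,\dots,N\}$ index the candidate locations, and let $\mathcal E$ be the finite set of estimation locations. Covariance blocks are denoted by $K_{\mathcal{CC}}$, $K_{\mathcal{CE}}$, and so on. Each sensor has independent Gaussian noise of variance $\lambda>0$. Selecting $\mathcal S\subseteq\mathcal C$ gives the error covariance
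$$\Sigma(\mathcal S)=K_{\mathcal{EE}}-K_{\mathcal{ES}}(K_{\mathcal{SS}}+\lambda I)^{-1}K_{\mathcal{SE}}.\tag{1}$$
The costs are $J_{\rm MSE}=\operatorname{tr}\Sigma$ and $J_{\rm ENT}=\ln\det\Sigma$. For either cost and a budget $K$, put
$$F(\mathcal S)=J(\emptyset)-J(\mathcal S),\qquad F^*=\max_{|\mathcal S|=K}F(\mathcal S).$$
An algorithm has *approximation ratio* $\psi$ on a class of instances if it always returns $K$ sensors with $F\ge\psi F^*$.

The *standard greedy method* repeatedly adds the sensor that increases $F$ the most. For positive definite $K_{\mathcal{CC}}$ and $K_{\mathcal{EE}}$, the guarantee stated in [1] for its first $k$ selections is
$$F(\mathcal S_k)\ge(1-e^{-\alpha k/K})F^*,\tag{2}$$
where
$$\alpha_{\rm MSE}=\frac{1}{\operatorname{cond}(\bar K)\operatorname{cond}(K_{\mathcal{CC}})\,(1+\lambda_{\min}(K_{\mathcal{CC}})/\lambda)},\qquad
\alpha_{\rm ENT}=\frac{\lambda_{\min}(K_{\mathcal{EE}})}{\lambda_{\max}(\Sigma(\mathcal C))}\cdot\frac{\alpha_{\rm MSE}}{1+\sigma}.\tag{3}$$
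Here $\bar K=K_{\mathcal{CC}}^{-1}K_{\mathcal{CE}}K_{\mathcal{EC}}K_{\mathcal{CC}}^{-1}$ and $\sigma=\max_j[K_{\mathcal{CC}}]_{jj}/\lambda$.

Since $K_{\mathcal{EC}}K_{\mathcal{CC}}^{-1}K_{\mathcal{CE}}\preceq K_{\mathcal{EE}}$, we have $\Sigma(\mathcal C)\succeq K_{\mathcal{EE}}/(1+\lambda_{\max}(K_{\mathcal{CC}})/\lambda)$. The first factor of $\alpha_{\rm ENT}$ is thus at most $1+\lambda_{\max}(K_{\mathcal{CC}})/\lambda\le1/\alpha_{\rm MSE}$. Hence $\alpha_{\rm ENT}\le1/(1+\sigma)$ on every instance.

### B. Correlation Between the Regions

Define the normalized prior and residual covariances
$$G=\lambda^{-1}K_{\mathcal{CC}},\qquad R=\lambda^{-1}\big(K_{\mathcal{CC}}-K_{\mathcal{CE}}K_{\mathcal{EE}}^{-1}K_{\mathcal{EC}}\big).\tag{4}$$
Then $0\preceq R\preceq G$. By the Schur determinant formula, the entropy reduction is
$$F(\mathcal S)=\Phi_G(\mathcal S)-\Phi_R(\mathcal S).\tag{5}$$
If $K_{\mathcal{EE}}$ is singular, we use its pseudoinverse in (4) and take (5) as the definition.

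For the entropy cost, we assume that for some $\rho,\tau>0$,
$$\max_jR_{jj}\le\rho,\qquad G\succeq(1+\tau)R.\tag{6}$$
The first condition always holds with $\rho=\sigma$. With $c^2=\tau/(1+\tau)$, the second is equivalent to $G-R\succeq c^2G$. It says that $u_{\mathcal E}$ explains at least a fraction $c^2$ of the variance of every linear combination of $u_{\mathcal C}$. Thus $c$ is a lower bound on the canonical correlations, and it does not depend on the noise.

Some $\tau>0$ exists whenever $\alpha_{\rm ENT}>0$, because $K_{\mathcal{CE}}$ then has rank $N$. Moreover, our guarantees for $k$ sensors use the second condition only on principal submatrices of size at most $k$. They can therefore apply when $|\mathcal C|>|\mathcal E|$, where both constants in (3) vanish.

For the MSE, we assume instead that for some $\beta>0$ and $\kappa\ge1$,
$$\beta K_{\mathcal{CC}}\preceq K_{\mathcal{CE}}K_{\mathcal{EC}}\preceq\kappa\beta K_{\mathcal{CC}}.\tag{7}$$
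When $\alpha_{\rm MSE}>0$, this holds with $\kappa=\operatorname{cond}(\bar K)\operatorname{cond}(K_{\mathcal{CC}})$, since $K_{\mathcal{CE}}K_{\mathcal{EC}}=K_{\mathcal{CC}}\bar KK_{\mathcal{CC}}$. Neither (6) nor (7) requires $K_{\mathcal{CC}}$ to be invertible.

## III. Algorithms

For $X\succeq0$ and $j\notin\mathcal S$, define
$$p_X(j|\mathcal S)=\frac{\det(I+X_{\mathcal S\cup\{j\}})}{\det(I+X_{\mathcal S})}
=\min\big\{x^{\mathsf H}(I+X)x:\ x_j=1,\ \operatorname{supp}x\subseteq\mathcal S\cup\{j\}\big\}.\tag{8}$$
Put $a_j=p_G(j|\mathcal S)$, $b_j=p_R(j|\mathcal S)$, and $d_j=a_j-b_j\ge0$. Adding sensor $j$ increases the entropy reduction by
$$\ln(a_j/b_j)=\ln(1+d_j/b_j).\tag{9}$$
Throughout, $1\le k\le N$, and ties may be broken arbitrarily.

### A. Greedy Method for Entropy

The standard greedy method selects the largest $d_j/b_j$.

**Theorem 1:** Under (6), the standard greedy method for $J_{\rm ENT}$ satisfies (2) with $\alpha=1/\Gamma$, where
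$$\Gamma=\min\{1+\rho,\ 2+2\sqrt\rho/c\}.\tag{10}$$
The bound with $1+\rho$ needs only the first condition in (6). For $\rho\ge2$ and $h=\max\{1,c\sqrt\rho\}$, the worst-case ratio of this method over instances satisfying (6) lies between $h/(5\rho)$ and $8h/\rho$.

*Proof:* See Appendix A. □

Since we may take $\rho\le\sigma$, the exponent $1/\Gamma$ is never smaller than $\alpha_{\rm ENT}$. The last assertion shows that no analysis of this method can avoid a polynomial loss in $\rho$.

### B. Gradient-Based Greedy Method for Entropy

The polynomial loss disappears when the denominator $b_j$ is omitted.

> **Algorithm 1: Gradient-Based Greedy Algorithm.**
> 1. Set $\mathcal S=\emptyset$.
> 2. While $|\mathcal S|<k$, add a sensor $j\notin\mathcal S$ with the largest $d_j=p_G(j|\mathcal S)-p_R(j|\mathcal S)$.

The score $d_j$ is the $j$th partial derivative, at the indicator vector of $\mathcal S$, of the relaxed objective
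$$\ln\det(I+G\operatorname{diag}w)-\ln\det(I+R\operatorname{diag}w).$$
The algorithm uses neither $\tau$ nor $\rho$. Given $G$ and $R$, two incremental Cholesky factorizations implement it in $O(Nk^2)$ operations.

For $\rho\ge2$, put
$$Q=\frac{\ln(1+\tau\rho)}{\ln(1+\tau)},\qquad \ell=\ln(1+\rho),\qquad
\chi=\Big(1+\frac1\ell\Big)\Big(1+\frac{\ln(1+\ell)}{\ell}\Big).\tag{11}$$
Then $1\le Q\le\rho$ and $1<\chi<4$, and $\chi\to1$ as $\rho\to\infty$.

**Theorem 2:** Suppose that (6) holds with $\rho\ge2$. The output of Algorithm 1 satisfies
$$F(\mathcal S_k)\ge\frac{k}{k+(e+\chi Q)K}\,F^*.\tag{12}$$
In particular, its approximation ratio is at least $1/(1+e+\chi Q)\ge1/(8Q)$. It also satisfies (2) with $\alpha=1/\Gamma$.

*Proof:* See Appendix B. □

The proof does not bound each step separately, since a step with large $b_j$ may gain very little. Such a step measures a residual component that is still uncertain. If there are many of these steps, the selected sensors resolve many residual directions, and by (6) each direction carries information about $u_{\mathcal E}$.

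### C. Forward–Backward Method for Mean Squared Error

For the MSE, we first collect sensors that are hard to predict from one another and then continue greedily.

> **Algorithm 2: Forward–Backward Algorithm.**
> 1. Set $\mathcal S=\emptyset$.
> 2. If some $i\in\mathcal S$ has $p_G(i|\mathcal S\setminus\{i\})<2$, remove it. Otherwise, if $|\mathcal S|<k$ and some $j\notin\mathcal S$ has $p_G(j|\mathcal S)>3$, add it. Repeat until neither move applies.
> 3. Apply standard greedy steps for $J_{\rm MSE}$ until $|\mathcal S|=k$.

**Theorem 3:** Under (7), Algorithm 2 satisfies (2) for $J_{\rm MSE}$ with $\alpha=1/(3\kappa)$, for every $\lambda>0$. Step 2 makes at most $5k\ln(1+\sigma)$ moves.

*Proof:* See Appendix C. □

## IV. Hardness of Approximation

In this section, the covariance is arbitrary. An instance is specified by $K$ and the rational matrices that determine $F$. These are $(G,R)$ for the entropy and $(G,\lambda^{-1}K_{\mathcal{CE}}K_{\mathcal{EC}})$ for the MSE.

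**Theorem 4:** Assume P ≠ NP, and fix rational numbers $\tau,\rho>0$, $\kappa\ge1$, and $\sigma>1$.

(a) On instances satisfying (6), no polynomial-time algorithm for $J_{\rm ENT}$ has an approximation ratio greater than
$$\Psi(\tau,\rho)=\inf_{y>0}\frac{\ln\big(1+\frac{\tau\rho+y}{1+\rho}\big)}{\ln(1+y)}.\tag{13}$$

(b) On instances satisfying (7) and $\max_jG_{jj}\le\sigma$, no polynomial-time algorithm for $J_{\rm MSE}$ has an approximation ratio greater than $2/\kappa+2/\sigma$.

*Proof:* See Appendix D. □

**Corollary 1:** Assume P ≠ NP, and let $\tau>0$ and $\rho\ge2$ be rational. The supremum of the polynomial-time approximation ratios for $J_{\rm ENT}$ under (6) lies between $1/(8Q)$ and $2/Q$. If $\tau\rho\to\infty$ and $Q\to\infty$, this supremum and the worst-case ratio of Algorithm 1 are both $(1+o(1))/Q$. For fixed $\tau$ and $\rho\to\infty$, they equal
$$(1+o(1))\,\frac{\ln(1+\tau)}{\ln\rho}.$$

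*Proof:* Taking $y=\tau\rho$ in (13) gives $\Psi\le\ln(1+2\tau)/\ln(1+\tau\rho)\le2/Q$. If $t=\ln(1+\tau\rho)\ge1$, taking $y=\tau\rho/t$ gives
$$\Psi\le\frac{(1+1/t)\ln(1+\tau)}{t-\ln t}.$$
The lower bounds follow from Theorem 2, since $Q\to\infty$ forces $\rho\to\infty$ and hence $\chi\to1$. □

For the MSE, the better of Algorithm 2 and the standard greedy method has ratio at least $\max\{1/(1+3\kappa),\,1/(2+\sigma)\}$ (see Appendix C). By Theorem 4(b), this is also optimal up to an absolute constant unless P = NP.

## V. Application to Sound Field Estimation

### A. Narrowband Case

The model in [1] has covariance $J_0(\bar k\|r-r'\|)$ in dimension $\nu=2$ and $j_0(\bar k\|r-r'\|)$ in dimension $\nu=3$, where $\bar k$ is the wave number. Theorem 4 makes no claim about these particular kernels. Theorems 1–3 apply to them under the stated assumptions, and $\rho$ can be far smaller than the SNR $\sigma=1/\lambda$.

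**Proposition 1:** For these kernels, suppose that $\mathcal E$ contains a product grid with $n$ distinct coordinates per axis. Suppose also that this grid and the candidates lie in an axis-parallel cube of side $L$. Then
$$\max_jR_{jj}\le\lambda^{-1}\Big[\big(1+(\bar kL)^n/n!\big)^\nu-1\Big]^2.\tag{14}$$

*Proof:* See Appendix E. □

Consequently, for fixed $\lambda$ and $\bar kL$, the guarantee of Theorem 1 at $k=K$ tends to $1-1/e$ as the grid is refined. This holds for any number and arrangement of candidates in the cube. It concerns the exact entropy cost, with no regularization of $K_{\mathcal{EE}}$.

### B. Broadband Case

Consider a sum of entropy costs over frequencies $f$ with weights $w_f>0$. Let Algorithm 1 select the sensor maximizing $\sum_fw_f\ln(1+d_{j,f})$. If (6) holds at every frequency with common $\tau>0$ and $\rho\ge2$, then (12) holds for the total reduction. Indeed, inequalities (15) and (19) below hold for arbitrary sets and sequences, so they can be summed over $f$.

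## VI. Conclusion

Under a positive lower bound on the canonical correlations between the regions, and assuming P ≠ NP, we determined the best polynomial-time ratio for the entropy cost up to an absolute constant. For a fixed correlation bound, this ratio decays logarithmically with the residual SNR $\rho$, and a gradient-based greedy method attains its leading constant. The standard greedy method instead loses a factor of order $\sqrt\rho$. For the MSE, a bounded relative condition number suffices for a noise-independent guarantee. Whether the hardness persists for the acoustic kernels remains open.

## Appendix A: Proof of Theorem 1

The minimum in (8) gives the following properties.

- (P1) $1\le p_X(j|\mathcal S)\le1+X_{jj}$, and $p_X(j|\mathcal S)$ is nonincreasing in $\mathcal S$.
- (P2) $p_X(j|\mathcal S)$ is nondecreasing in $X_{\mathcal S\cup\{j\}}$.
- (P3) $p_{tX}(j|\mathcal S)-1\le t\,(p_X(j|\mathcal S)-1)$ for $t\ge1$.

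By (P2), $\Phi_X-\Phi_Y$ is a nondecreasing set function whenever $X\succeq Y\succeq0$.

*Bound on the remaining gain.* Let $\mathcal T$ be disjoint from $\mathcal S$. Let $A$ and $B$ be the Schur complements of the $\mathcal S$ block in $I+G_{\mathcal S\cup\mathcal T}$ and $I+R_{\mathcal S\cup\mathcal T}$, respectively. Monotonicity of Schur complements gives $A\succeq B\succeq I$. The matrix $D=A-B$ has diagonal entries $d_j$. By Hadamard's inequality,
$$F(\mathcal S\cup\mathcal T)-F(\mathcal S)=\ln\det(I+D^{1/2}B^{-1}D^{1/2})\le\ln\det(I+D)\le\sum_{j\in\mathcal T}\ln(1+d_j).\tag{15}$$
Taking $\mathcal T$ to be the unselected part of an optimal set yields
$$F^*-F(\mathcal S)\le K\max_{j\notin\mathcal S}\ln(1+d_j).\tag{16}$$

*Gain of one step.* Fix $j$, omit its subscript, and put $z=d/b$. We claim that
$$\ln(1+d)\le\Gamma\ln(1+z).\tag{17}$$
Bernoulli's inequality gives
$$\ln(1+d)\le b\ln(1+z),\tag{18}$$
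and $b\le1+\rho$ by (P1). This handles the first term of (10).

For the second term, represent $R$ as the Gram matrix of vectors $v_i$. Put $W=\sum_{i\in\mathcal S}v_iv_i^{\mathsf H}$ and $X=(I+W)^{-1}$. For $t>0$,
$$p_{tR}(j|\mathcal S)=1+v_j^{\mathsf H}(t^{-1}I+W)^{-1}v_j.$$
Since $(1+\tau)^{-1}=1-c^2$, (P2) and the Cauchy–Schwarz inequality give
$$d\ge v_j^{\mathsf H}\big[(X^{-1}-c^2I)^{-1}-X\big]v_j\ge c^2\|Xv_j\|^2\ge c^2(b-1)^2/\rho.$$
Put $r=\sqrt\rho/c$. Then $d=zb\le z+zr\sqrt d$, so $\sqrt d\le\sqrt z+rz$. Using $2z^{3/2}\le z+z^2$, we obtain
$$1+d\le1+(1+r)z+(r+r^2)z^2\le(1+(1+r)z)^2\le(1+z)^{2+2r}.$$
This proves (17).

By (9), (16), and (17), the sensor with the largest $d_j$ gains at least $(F^*-F(\mathcal S))/(\Gamma K)$. The standard greedy choice gains at least as much. Iterating proves (2) with $\alpha=1/\Gamma$ for both selection rules. For $\rho\ge2$, the ratio is at least
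$$1-e^{-1/\Gamma}\ge\frac1{1+\Gamma}\ge\frac{h}{5\rho}.$$

*A matching example.* We may assume $8h<\rho$, since the upper bound is otherwise trivial. Set $\lambda=1$ and $\epsilon=5h/\rho<1$. Take the following independent centered Gaussian variables:

- $\xi$ of variance $\tau$, and $\xi'$ of variance $1$;
- $t_0$ of large variance $v$;
- $t_1,\dots,t_K$ of variance $1$, and $t'_1,\dots,t'_K$ of variance $\epsilon$.

Let $u_{\mathcal E}$ consist of all these variables except $\xi'$. With $g=\xi+\xi'$, the candidate values are
$$u_\pm=\sqrt{h/2}\,g\pm t_0,\qquad u_i=\sqrt\rho\,g+t_i,\qquad u'_i=t'_i\qquad(1\le i\le K).$$
The residual is generated by $\xi'$ alone, so (6) holds.

For large $v$, the first greedy choice is one of $u_\pm$, say $u_+$. At the second step, as $v\to\infty$, the ratio $a/b$ of $u_-$ tends to
$$\frac{2+2h(1+\tau)}{(2+2h)/(2+h)}=(2+h)\Big(1+\frac{h\tau}{1+h}\Big)\ge(2+h)\Big(1+\frac\tau2\Big).$$
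For $u_i$, we have $a\le2+\rho(1+\tau)$ and $b\ge2\rho/(2+h)$. Its ratio is at most $(2+h)(1/\rho+1/2+\tau/2)$, which is strictly smaller. The ratio of $u'_i$ is $1+\epsilon<2$. Hence we can fix $v$, independently of $K$, so that $u_-$ is chosen second.

The sum of these two measurements, divided by $\sqrt2$, observes $\sqrt h\,g$ with unit noise. Their difference is independent of that sum and of all the other candidates. Each $u_i$ then has
$$b=1+\frac{\rho}{1+h},\qquad d=1+\frac{\rho\tau}{(1+h(1+\tau))(1+h)}\le1+\frac{\rho c^2}{h^2}\le2.$$
Thus $d/b\le4h/\rho<\epsilon$. Selecting a sensor $u'_i$ changes no other score, so all remaining choices are of this type. The greedy value is therefore $K\epsilon+O(1)$ as $K\to\infty$.

On $\mathcal T=\{u_1,\dots,u_K\}$, the matrix $R_{\mathcal T}$ has rank one and $G_{\mathcal T}=(1+\tau)R_{\mathcal T}+I$. Hence $F^*\ge(K-1)\ln2$. For large $K$, the ratio is below $8h/\rho$, since $5/\ln2<8$.

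## Appendix B: Proof of Theorem 2

Consider any sequence of $k$ distinct sensors, with prefixes $\mathcal S_i$. In this appendix, $a_i,b_i,d_i$ refer to the $i$th sensor given $\mathcal S_{i-1}$. We first prove
$$\sum_{i=1}^k\ln(1+d_i)\le(e+\chi Q)\,F(\mathcal S_k).\tag{19}$$

Let $m_i$ be the corresponding value of $p_{(1+\tau)R}$. By (P2), $b_i\le m_i\le a_i$. Hence $F(\mathcal S_k)=F_1+F_2$, where
$$F_1=\sum_i\ln\frac{a_i}{m_i},\qquad F_2=\sum_i\ln\frac{m_i}{b_i}=\Phi_{(1+\tau)R}(\mathcal S_k)-\Phi_R(\mathcal S_k),$$
and every summand is nonnegative.

Let $\mathcal B=\{i:b_i>e\}$, identified with the corresponding set of sensors. By (18),
$$\sum_{i\notin\mathcal B}\ln(1+d_i)\le e\sum_{i\notin\mathcal B}\ln\frac{a_i}{b_i}.\tag{20}$$

*Total residual uncertainty on $\mathcal B$.* Put $\Lambda=\sum_{i\in\mathcal B}\ln b_i$, so that $|\mathcal B|\le\Lambda$. By (P1), conditioning only on the earlier sensors of $\mathcal B$ cannot decrease $b_i$. Thus $\Lambda\le\Phi_R(\mathcal B)$.

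For $\mu\ge0$ and $0<\zeta<1$,
$$\ln(1+\mu)=\ln(1+\zeta\mu)+\int_\zeta^1\frac{s\mu}{1+s\mu}\,\frac{ds}{s}\le\zeta\mu+\frac{\mu}{1+\mu}\ln\frac1\zeta.$$
Take $\zeta=1/((1+\rho)(1+\ell))$ and sum over the eigenvalues of $R_{\mathcal B}$. Since $\operatorname{tr}R_{\mathcal B}\le\rho|\mathcal B|\le\rho\Lambda$,
$$\Lambda\le\frac{\Lambda}{1+\ell}+\big(\ell+\ln(1+\ell)\big)\,d_{\rm eff}(R_{\mathcal B}).$$
Equivalently, $\Lambda\le\chi\ell\,d_{\rm eff}(R_{\mathcal B})$.

The set function $\Phi_{(1+\tau)R}-\Phi_R$ is nondecreasing. Summing over the same eigenvalues and using concavity of the logarithm,
$$F_2\ge\sum_\mu\ln\Big(1+\tau\frac{\mu}{1+\mu}\Big)\ge\ln(1+\tau)\,d_{\rm eff}(R_{\mathcal B}).$$
Therefore,
$$\Lambda\le\frac{\chi\ell}{\ln(1+\tau)}\,F_2.\tag{21}$$

*Case $\tau\ge1$.* Since $1+d_i\le a_i$, we have $\ln(1+d_i)\le\ln(a_i/b_i)+\ln b_i$. Also, $\ell\le\ln(1+\tau\rho)$, so (21) gives $\Lambda\le\chi QF_2$. Summing over $\mathcal B$ and adding (20) proves (19).

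*Case $\tau<1$.* Fix $i\in\mathcal B$ and put $x=b_i-1\le\rho$. By (P3), $m_i\le b_i+\tau x$. With $\theta=(1+x+\tau x)/(1+\tau x)\ge1$, it follows that
$$1+d_i\le1+\tau x+a_i-m_i\le(1+\tau x)\Big(1+\theta\,\frac{a_i-m_i}{m_i}\Big)\le(1+\tau x)\Big(\frac{a_i}{m_i}\Big)^{\theta}.$$
The exponent satisfies
$$\theta-1\le\frac{\rho}{1+\tau\rho}\le\frac{\ln(1+\tau\rho)}{\tau}\le Q.$$
The function $t\mapsto\ln(1-\tau+\tau e^t)$ is convex and vanishes at zero. Evaluating it at $t=\ln b_i\in[0,\ell]$ gives
$$\ln(1+\tau x)\le\frac{\ln(1+\tau\rho)}{\ell}\,\ln b_i.$$
Summing over $\mathcal B$ and using (21),
$$\sum_{i\in\mathcal B}\ln(1+d_i)\le\chi QF_2+QF_1+\sum_{i\in\mathcal B}\ln\frac{a_i}{b_i}.$$
Adding (20) proves (19) in this case as well.

Now take the sequence chosen by Algorithm 1. By monotonicity and (16), for every $i$,
$$F^*-F(\mathcal S_k)\le F^*-F(\mathcal S_{i-1})\le K\ln(1+d_i).$$
Summing and applying (19) yields $k(F^*-F(\mathcal S_k))\le K(e+\chi Q)F(\mathcal S_k)$, which is (12). The exponential bound was proved in Appendix A.

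## Appendix C: Proof of Theorem 3

The potential $\Phi_G(\mathcal S)-|\mathcal S|\ln\sqrt6$ starts at zero and never exceeds $k\ln(1+\sigma)$. Each move in Step 2 raises it by more than $\frac12\ln\frac32>\frac15$. This bounds the number of moves.

The MSE reduction is $F(\mathcal S)=\operatorname{tr}\big((K_{\mathcal{SS}}+\lambda I)^{-1}K_{\mathcal{SE}}K_{\mathcal{ES}}\big)$. By (7),
$$\beta\,d_{\rm eff}(G_{\mathcal S})\le F(\mathcal S)\le\kappa\beta\,d_{\rm eff}(G_{\mathcal S}).$$
In particular, $F^*\le\kappa\beta K$. Suppose that Step 2 ends with $m$ sensors. Since no removal applies,
$$d_{\rm eff}(G_{\mathcal S})=m-\sum_{i\in\mathcal S}\frac1{p_G(i|\mathcal S\setminus\{i\})}\ge\frac m2.$$
At that point,
$$F^*-F(\mathcal S)\le\Big(1-\frac{m}{2\kappa K}\Big)F^*\le e^{-m/(2\kappa K)}F^*.\tag{22}$$

For Step 3, we use the conditioning argument of [4]. Let $\sqrt\lambda\,t_j$ be the covariance vector between $u_{\mathcal E}$ and $u_j$ given the measurements at the current set $\mathcal S$. Adding $j$ gains $\|t_j\|^2/p_G(j|\mathcal S)$. Adding a set $\mathcal T$ gains at most $\sum_{j\in\mathcal T}\|t_j\|^2$, because the conditional covariance of its measurements dominates $\lambda I$. A greedy step therefore gains at least
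$$\frac{F^*-F(\mathcal S)}{K\max_{j\notin\mathcal S}p_G(j|\mathcal S)}.\tag{23}$$
If $m<k$, the maximum in (23) is at most $3$ when Step 2 ends, and it remains so by (P1). Combining this with (22) gives
$$F^*-F(\mathcal S_k)\le e^{-m/(2\kappa K)-(k-m)/(3K)}F^*\le e^{-k/(3\kappa K)}F^*.$$

The maximum in (23) is always at most $1+\sigma$. This recovers the known ratio $1-e^{-1/(1+\sigma)}\ge1/(2+\sigma)$ of the standard greedy method.

## Appendix D: Proof of Theorem 4

### 1) Label Cover Without Four-Cycles

A Label Cover instance consists of a bipartite graph on $(U,V)$, a finite label set for each side, and a map $\pi_{uv}$ for each edge. An edge is satisfied if $\pi_{uv}$ sends the label of $u$ to that of $v$. The *value* is the largest fraction of edges satisfied by one labeling.

We use the following theorem [16], [17]. For each $\delta>0$, it is NP-hard to distinguish value $1$ from value at most $\delta$, on simple biregular graphs whose degrees and label sets depend only on $\delta$.

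We need a version without four-cycles. Large-girth instances were obtained by random sampling in [15]. We include a deterministic construction that preserves regularity.

**Lemma 1:** For each integer $\omega\ge1$ and each $\delta>0$, this hardness holds on graphs in which the vertices of $U$ have a common degree $q$, those of $V$ have degree $\omega q$, and any two vertices of $U$ share at most one neighbor.

*Proof:* Start with soundness $\delta/2$ and degrees $q_U,q_V$. Make $\omega q_U$ copies of each $u$ and $q_V$ copies of each $v$. Replace each edge by a complete bipartite graph carrying the same map. The degrees become $q_1=q_Uq_V$ and $\omega q_1$. The value is unchanged, because each original vertex can take the label of a random copy. Properly color the new edges with $n_c=\omega q_1$ colors.

For an odd prime $n$, put $D=\lceil32\delta^{-2}\ln n\rceil$. We choose shifts $s_x\in\mathbb Z_n$, indexed by $x=(\gamma,l)$ with $1\le\gamma\le n_c$ and $1\le l\le D$, such that:

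- (i) $s_{x_1}+s_{x_3}=s_{x_2}+s_{x_4}$ only if $\{x_1,x_3\}=\{x_2,x_4\}$ as multisets;
- (ii) $\big|D^{-1}\sum_l\exp(2\pi\mathrm i\,t\,s_{(\gamma,l)}/n)\big|\le\delta/2$ for all $\gamma$ and all nonzero $t\in\mathbb Z_n$.

Independent uniform shifts violate (i) with probability at most $(n_cD)^4/n$. By Hoeffding's inequality for the real and imaginary parts, they violate (ii) with probability at most $4n_cn\,e^{-D\delta^2/16}\le4n_c/n$. Suitable shifts therefore exist for a large constant $n$, and exhaustive search finds them.

Take the vertex sets $U\times\mathbb Z_n$ and $V\times\mathbb Z_n$. For each edge $uv$ of color $\gamma$, join $(u,z)$ to $(v,z+s_{(\gamma,l)})$ for all $z$ and $l$, with the map $\pi_{uv}$. The shifts are distinct by (i), so this graph is simple. Its degrees are $q=q_1D$ and $\omega q$.

The consecutive edges of a four-cycle would have indices satisfying the equation in (i). Hence $x_1=x_2$ or $x_1=x_4$. This is impossible, because the coloring is proper and so distinct edges at a vertex have distinct indices.

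Value $1$ is clearly preserved. For soundness, fix a labeling and an edge $uv$. Let $f_b$ be the indicator of those $z$ for which the label of $(u,z)$ is mapped to $b$. Let $g_b$ be the indicator of those $z$ for which $(v,z)$ has label $b$. By (ii), the satisfied fraction of the edges above $uv$ is at most
$$\sum_b\Big(\mathbb Ef_b\,\mathbb Eg_b+\frac\delta2\|f_b\|\,\|g_b\|\Big)\le\sum_b\mathbb Ef_b\,\mathbb Eg_b+\frac\delta2,$$
where means and norms use the uniform measure on $\mathbb Z_n$. The last sum is the probability that $uv$ is satisfied when each vertex takes the label of an independent random copy. Its average over the edges is at most $\delta/2$. □

### 2) Construction of the Covariances

Take an instance from Lemma 1 and set $K=|U|$, so that $|V|=K/\omega$. The candidates are the pairs $(u,a)$ of a vertex $u\in U$ and a label $a$. For orthonormal vectors $e_{v,b}$, define the unit vectors
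$$n_{u,a}=q^{-1/2}\sum_{v\sim u}e_{v,\pi_{uv}(a)}.$$
Let $Z$ be their Gram matrix, which is rational. Let $H$ be the zero–one matrix whose row $(u,a)$ has its only nonzero entry in column $u$. Write $H_{\mathcal S}$ for its rows in $\mathcal S$. For $r,y>0$, put
$$\Theta(\mathcal S)=\ln\det\big(I+yH_{\mathcal S}^{\mathsf T}(I+rZ_{\mathcal S})^{-1}H_{\mathcal S}\big).$$

**Lemma 2:** Fix $r,y,\eta>0$ and $\omega$, and let $\delta$ be sufficiently small in terms of these constants. If the value is $1$, some set $\mathcal S$ of size $K$ has $H_{\mathcal S}=I$ and $\operatorname{rank}Z_{\mathcal S}\le K/\omega$. If the value is at most $\delta$, every set $\mathcal S$ of size $K$ satisfies
$$\Theta(\mathcal S)\le K\Big[\ln\Big(1+\frac y{1+r}\Big)+\eta\Big].\tag{24}$$

*Proof:* In the first case, select the pairs given by a satisfying labeling. Their vectors use only one coordinate $e_{v,b}$ for each $v$, which gives the rank bound.

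In the second case, let $\mathcal S_u$ be the set of labels selected at $u$, and put $s_u=|\mathcal S_u|$. Then $\sum_us_u=K$. Let $h_u$ be column $u$ of $H_{\mathcal S}$. Hadamard's inequality gives
$$\Theta(\mathcal S)\le\sum_u\ln(1+yg_u),\qquad g_u=h_u^{\mathsf T}(I+rZ_{\mathcal S})^{-1}h_u\le s_u.\tag{25}$$
Fix $T\ge1$. Since $\ln(1+ys)/s$ decreases in $s$, the vertices with $s_u>T$ contribute at most $K\ln(1+yT)/T$. Call $u$ *light* if $1\le s_u\le T$.

Let $P_v(b)$ count the selected pairs $(u,a)$ with $u\sim v$ and $\pi_{uv}(a)=b$. Put
$$W_v=\sum_bP_v(b),\qquad \mathcal O=\{v:W_v>T^2\omega q\}.$$
Since $\sum_vW_v=qK$, we have $|\mathcal O|\le K/(T^2\omega)$. Let $\phi_u$ be the fraction of the neighbors of $u$ that lie in $\mathcal O$. Then
$$\sum_u\phi_u=\omega|\mathcal O|\le K/T^2.\tag{26}$$

For light $u$, define
$$z_u=q^{-1/2}\sum_{v\sim u,\ v\notin\mathcal O}\ \sum_{b\in\pi_{uv}(\mathcal S_u)}e_{v,b},\qquad
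I_u=\sum_{(u',a')\in\mathcal S,\ u'\ne u}\langle z_u,n_{u',a'}\rangle^2.$$
Then $\|z_u\|^2\le s_u$, and $\langle z_u,n_{u,a}\rangle=1-\phi_u$ for $a\in\mathcal S_u$. Let $A$ have the selected vectors as its columns. The ridge regression identity states that
$$g_u=\min_z\ \|h_u-A^{\mathsf T}z\|^2+\|z\|^2/r.$$
Substitute $z=\theta z_u$ with $\theta=r/(1+r)$. Since $(1-\theta+\theta\phi_u)^2\le(1-\theta)^2+\phi_u$,
$$g_u\le s_u(1-\theta+\theta\phi_u)^2+\theta^2I_u+\theta(1-\theta)s_u\le\frac{s_u}{1+r}+T\phi_u+I_u.\tag{27}$$

Two vertices of $U$ share at most one neighbor, so each inner product in $I_u$ is $0$ or $1/q$. Hence
$$I_u\le q^{-2}\sum_{v\sim u,\ v\notin\mathcal O}\ \sum_{a\in\mathcal S_u}P_v(\pi_{uv}(a)).$$
Independently label each $u$ uniformly from $\mathcal S_u$, and each $v$ by $b$ with probability $P_v(b)/W_v$. Use arbitrary labels where these rules are undefined. An edge $uv$ with $s_u\ge1$ is satisfied with probability
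$$\frac1{s_uW_v}\sum_{a\in\mathcal S_u}P_v(\pi_{uv}(a)).$$
These probabilities sum to at most $\delta qK$. For light $u$ and $v\notin\mathcal O$, we have $s_uW_v\le T^3\omega q$. Therefore,
$$\sum_{u\text{ light}}I_u\le T^3\omega\delta K.\tag{28}$$

By (27), each light vertex satisfies
$$\ln(1+yg_u)\le s_u\ln\Big(1+\frac y{1+r}\Big)+y(T\phi_u+I_u).$$
Combining this with (25), (26), and (28),
$$\frac{\Theta(\mathcal S)}K\le\ln\Big(1+\frac y{1+r}\Big)+\frac{\ln(1+yT)+y}{T}+yT^3\omega\delta.$$
Choosing first $T$ large and then $\delta$ small proves (24). □

### 3) Entropy Cost

Fix a rational $y>0$, and set $\lambda=1$ and $r=(1+\tau)\rho$. Let $t,\xi,\xi'$ be independent standard Gaussian vectors. The target is $(t,\xi)$, and the field at candidate $(u,a)$ is
$$\sqrt y\,t_u+\sqrt{\tau\rho}\,n_{u,a}^{\mathsf T}\xi+\sqrt\rho\,n_{u,a}^{\mathsf T}\xi'.$$
Then $R=\rho Z$ and $G=rZ+yHH^{\mathsf T}$, so (6) holds. By (5),
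$$F(\mathcal S)=\Theta(\mathcal S)+\Phi_{rZ}(\mathcal S)-\Phi_{\rho Z}(\mathcal S)\ge\Theta(\mathcal S).$$

If the value is $1$, the set from Lemma 2 gives $F^*\ge(1-1/\omega)K\ln(1+y)$.

Suppose instead that the value is at most $\delta$. The function $\mu\mapsto\ln\frac{1+r\mu}{1+\rho\mu}$ is concave, and the eigenvalues of $Z_{\mathcal S}$ have mean $1$. Jensen's inequality and (24) give
$$\frac{F^*}K\le\ln\frac{1+r}{1+\rho}+\ln\Big(1+\frac y{1+r}\Big)+\eta=\ln\Big(1+\frac{\tau\rho+y}{1+\rho}\Big)+\eta.$$

If an algorithm had a ratio greater than $\Psi(\tau,\rho)$, that ratio would exceed the quotient in (13) for some rational $y$. For large $\omega$ and small $\eta$, the value of its output would distinguish the two cases. This proves (a).

### 4) Mean Squared Error

Set $\lambda=y=1$ and $r=\sigma-1$. Let the target be $(t,\xi/\sqrt\kappa)$, and let the field at $(u,a)$ be $t_u+\sqrt r\,n_{u,a}^{\mathsf T}\xi$. Then
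$$G=HH^{\mathsf T}+rZ,\qquad K_{\mathcal{CE}}K_{\mathcal{EC}}=HH^{\mathsf T}+rZ/\kappa.$$
Thus $G_{jj}=\sigma$, and (7) holds with $\beta=1/\kappa$. Put $X=H_{\mathcal S}^{\mathsf T}(I+rZ_{\mathcal S})^{-1}H_{\mathcal S}$. The matrix inversion lemma gives
$$F(\mathcal S)=d_{\rm eff}(X)+\kappa^{-1}\operatorname{tr}\big((I+G_{\mathcal S})^{-1}rZ_{\mathcal S}\big).$$
For $|\mathcal S|=K$, the second term lies in $[0,K/\kappa]$. The first is at most $\ln\det(I+X)=\Theta(\mathcal S)$.

By Lemma 2, value $1$ implies $F^*\ge(1-1/\omega)K/2$. Value at most $\delta$ implies $F^*\le K(1/\sigma+1/\kappa+\eta)$. Part (b) follows in the same way as (a).

## Appendix E: Proof of Proposition 1

Both kernels have the form $\int e^{-\mathrm i\bar k\xi^{\mathsf T}(r-r')}d\mu(\xi)$, where $\mu$ is the uniform probability measure on the unit directions. Fix a candidate location $x$. Let $w_p$ be the tensor-product Lagrange weights for evaluation at $x$ from the grid points $p$. The predictor $\sum_pw_pu(p)$ has error variance
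$$\int\Big|e^{-\mathrm i\bar k\xi^{\mathsf T}x}-\sum_pw_pe^{-\mathrm i\bar k\xi^{\mathsf T}p}\Big|^2d\mu(\xi).$$
A plane wave is a product of $\nu$ one-dimensional exponentials of modulus one. By the Hermite–Genocchi remainder formula, each factor is interpolated with error at most $\epsilon=(\bar kL)^n/n!$. The product therefore has error at most $(1+\epsilon)^\nu-1$. The conditional variance of $u(x)$ given $u_{\mathcal E}$ is no larger than the error variance of this predictor, which proves (14).
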